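\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TY}{\mathcal{T}_Y}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\rot}{\operatorname{rot}}

\begin{document}

\title{Longest periods in the logic of\\ temporal attribute implications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine asymptotically how long the period of a least model can be in
the logic of temporal attribute implications. If a theory uses $k$
attributes and the time points in each of its formulas differ by at most
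$s$, then the closure of every finite set is eventually periodic, and
Sperner's theorem bounds the period by $\binom{ks}{\lfloor ks/2\rfloor}$.
We construct predictive theories, with no restriction on the number of
formulas, which reach a $1-o(1)$ fraction of this bound as $ks\to\infty$.
For a single attribute, this means that the longest cycle of an $n$-stage
shift register with monotone feedback has length
$(1-o(1))\binom{n}{\lfloor n/2\rfloor}$. For such registers we also show
that every cycle longer than $n$ omits at least a quarter of the middle
level, so that the bound itself is not attained for $n\ge4$.
\end{abstract}

\section{Introduction}

Triska and Vychodil~\cite{TV} introduced a logic of if-then rules such as
$\{x^{-1},y^0\}\Rightarrow\{z^1\}$, whose attributes carry relative time
points and which are required to hold at all times. A theory $\Sigma$
entails $A\Rightarrow B$ exactly when $B$ is contained in the closure
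$[A]_\Sigma$, the least model of $\Sigma$ containing $A$. The closure is
usually infinite. For predictive theories, whose rules never infer the past
from the future, the algorithm \textsc{PseudoLinClosure} of~\cite{TV}
computes it up to a given horizon, at a cost proportional to that horizon.
For applications, \cite{TV} recommends rules of small span, that is, rules
whose time points are close to each other.

A bound on the span suggests an improvement. Closures are then eventually
periodic, so one may stop when the computation starts to repeat itself and
keep a finite table which serves all horizons. The table has to contain a
whole period. In this paper we find out how long the period can be.

Let $\per(k,s)$ be the largest period of $[A]_\Sigma$, where $A$ is finite
and $\Sigma$ is any theory with $k$ attributes and span at most $s$. The
number of formulas is not restricted. Our main result,
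Theorem~\ref{th:main}, is
\begin{align}\label{eq:main}
  \per(k,s)=(1-o(1))\binom{ks}{\lfloor ks/2\rfloor}
  \sim\sqrt{\frac{2}{\pi}}\cdot\frac{2^{ks}}{\sqrt{ks}}
  \qquad\text{as }ks\to\infty,
\end{align}
and the lower bound is reached by predictive theories. Asymptotically,
therefore, being predictive does not shorten the longest period at all, and
one attribute observed at $n$ time points is as powerful as $n$ attributes
observed at one.

The upper bound in~\eqref{eq:main} is easy, because the segments of length
$s$ in the periodic part of a closure form an antichain. For the lower
bound with $k=1$, we need a cyclic binary sequence whose segments form an
antichain of almost maximum size. The usual large antichain, the middle
level, is of no direct use. If all segments of length $s$ have the same
number of ones, then the period divides $s$. We show more generally that a
long cycle always omits a quarter of the middle level. The construction
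spreads the segments over many levels instead.

Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:periods}
translates periods into antichains and contains the upper bounds.
Sections~\ref{sec:clocks} and~\ref{sec:payloads} prepare the two main parts
of the construction. They are assembled in Section~\ref{sec:main}, and
Section~\ref{sec:concl} lists the questions which remain.

\section{Related Work}\label{sec:related}

Periodicity of least models of temporal Horn rules, and its use for
representing them finitely, go back to Chomicki and Imieli\'nski~\cite{CI}.
Later work on related languages settled the complexity class of reasoning;
see, for instance, the EXPSPACE-completeness of datalogMTL~\cite{BKRXZ}.
Results of that kind tolerate a polynomial change of the span, and so they
do not determine $\per(k,s)$. Periods are not studied in~\cite{TV}.

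The case $s=1$ amounts to the iteration of a monotone map of $\{0,1\}^k$.
It is classical that the cycles of such maps are antichains and that every
nonempty antichain occurs as a cycle; see~\cite[Lemmas 2 and 3]{JE}. Our
upper bound and the passage from antichains to theories adapt these two
arguments. The classical example updates all bits simultaneously and
without constraints, whereas for $k=1$ all bits but one are merely shifted.

The closest results concern monotone systems with restricted updates.
Enciso and Just~\cite{EJ} obtain cycles of length $c^n$, for each $c<2$, in
monotone networks with $n$ nodes whose indegrees and outdegrees are at most
two. They use a circular tape, balanced code words and a marker, and these
ideas also appear below. Ndoundam and Tchuente~\cite{NT} obtain periods
$\Omega(\exp((n\ln^2n)^{1/3}))$ for a narrower class of monotone shift
registers, those with threshold feedback. Chen, Mortveit and
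Reidys~\cite[Theorem 3.14]{CMR} prove that Sperner's bound is not attained
by monotone networks whose nodes are updated one after another.
Corollary~\ref{cor:fsr} shows that their result cannot be strengthened by
a constant factor. For monotone shift registers, we know of no earlier
lower bound within a constant factor of Sperner's.

We borrow several tools. They are the symmetric chains of de Bruijn,
Tengbergen and Kruyswijk in the form given by Greene and
Kleitman~\cite{GK}, the syndrome of the Hamming code, and the joining of
cycles along a spanning tree, which is standard for de Bruijn
sequences~\cite{F}. The idea of sliding ordered items into vacant places
comes from Sch\"utzenberger's jeu de taquin. The use of exterior algebra
in Proposition~\ref{prop:quarter} follows its use for weak
saturation~\cite{K}.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{TV}. Let $Y$ be a set of $k\ge1$ attributes
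and let $\TY=\{y^i\mid y\in Y,\ i\in\Z\}$. For $M\subseteq\TY$, put
$M+j=\{y^{i+j}\mid y^i\in M\}$. A \emph{formula} is an expression
$E\Rightarrow F$ with finite $E,F\subseteq\TY$, and a \emph{theory} is a set
of formulas. A set $M$ is a \emph{model} of $\Sigma$ if $E+i\subseteq M$
implies $F+i\subseteq M$ for all $E\Rightarrow F\in\Sigma$ and $i\in\Z$.
By~\cite[Sections 4 and 5]{TV}, the least model $[A]_\Sigma$ containing $A$
exists, $[A+i]_\Sigma=[A]_\Sigma+i$, and $\Sigma$ entails (equivalently,
proves) $A\Rightarrow B$ iff $B\subseteq[A]_\Sigma$.

A formula $E\Rightarrow F$ is \emph{predictive} if $E$ and $F$ are nonempty
and no time point of $E$ exceeds a time point of $F$. It has \emph{span at
most $s$} if any two time points of $E\cup F$ differ by at most $s$. A
theory has either property if all its formulas do. We always assume
$s\ge1$.

Binary words of equal length are ordered componentwise. We write $|x|$ for
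the \emph{weight} of $x$ (its number of ones), $\bar x$ for its complement,
and $d(x,y)$ for the Hamming distance. A \emph{level} consists of all words
of a given length and weight. Put $\Sp(n)=\binom{n}{\lfloor n/2\rfloor}$,
and recall that $\Sp(n)\le2^n/\sqrt n$. Sperner's theorem~\cite{S} says that
an antichain in $\{0,1\}^n$ has at most $\Sp(n)$ elements, with equality
only for a middle level.

Two standard tail bounds are needed~\cite{M}. A binomial variable with mean
$u$ is smaller than $u/2$ with probability at most $e^{-u/8}$. If a function
of $n$ independent variables changes by at most $2$ when one variable is
changed, then it deviates from its mean by $u$ or more with probability at
most $2e^{-u^2/(2n)}$.

\section{Closures, Windows, and Periods}\label{sec:periods}

In this section, we show that periods of closures correspond to antichains
of a special kind.

\begin{definition}
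For $M\subseteq\TY$ and $t\in\Z$, the \emph{window} of $M$ at $t$ is
\[
  W_t(M)=\{y^i\mid 0\le i<s,\ y^{t+i}\in M\}.
\]
The \emph{period} of $M$, if it exists, is the least $p\ge1$ such that
$W_{t+p}(M)=W_t(M)$ for all sufficiently large $t$.
\end{definition}

We identify windows with binary words of length $ks$, with $k$ consecutive
bits for each time point. The following bound does not require the theory
to be predictive.

\begin{theorem}[upper bound]\label{th:upper}
If $\Sigma$ has span at most $s$ and $A$ is finite, then $[A]_\Sigma$ has a
period $p$, and its windows at any $p$ consecutive, sufficiently late times
are pairwise incomparable. In particular, $\per(k,s)\le\Sp(ks)$.
\end{theorem}
\begin{proof}
Let $M=[A]_\Sigma$ and let $t$ exceed all time points of $A$. Put
$N=[W_t(M)]_\Sigma+t$ and $M'=\{y^i\in M\mid i<t+s\}\cup N$. Since
$W_t(M)+t\subseteq N\subseteq M$, the set $M'$ agrees with $M$ before time
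$t+s$ and with $N$ from time $t$ on. Every shifted formula of $\Sigma$ lies
within one of these two ranges. Hence $M'$ is a model containing $A$, and
$M'=M$. It follows that $W_{t+1}(M)=\Phi(W_t(M))$, where
$\Phi(W)=W_1([W]_\Sigma)$.

The windows therefore enter a cycle of $\Phi$, whose length is the period
$p$. The map $\Phi$ is monotone. If $W$ is on the cycle and
$W\subseteq\Phi^i(W)$, then
$W\subseteq\Phi^i(W)\subseteq\dots\subseteq\Phi^{pi}(W)=W$. So the cycle is
an antichain, and Sperner's theorem applies.
\end{proof}

\begin{lemma}\label{le:theory}
Let $M=M+p$ with $p\ge2$, and suppose that the windows $W_t=W_t(M)$,
$0\le t<p$, are pairwise incomparable. Then
\[
  \Sigma_M=\{W_t\Rightarrow\{y^s\}\mid 0\le t<p,\ y^{t+s}\in M\}
\]
is a predictive theory of span at most $s$, and
$[W_0]_{\Sigma_M}=\{y^i\in M\mid i\ge0\}$. This closure has period $p$.
\end{lemma}
\begin{proof}
The windows are nonempty, so $\Sigma_M$ is predictive. If
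$W_t+i\subseteq M$, then $W_t\subseteq W_i(M)$, and so $i\equiv t\pmod p$.
Thus $M$ is a model. As $\Sigma_M$ is predictive, the part of $M$ at
nonnegative times is a model as well. By induction on time, this part lies
in every model containing $W_0$.
\end{proof}

\begin{example}
Let $Y=\{y\}$, $s=6$, and $M=\{y^i\mid i\bmod7\in\{0,1,3\}\}$. Of two
distinct translates of $\{0,1,3\}$ modulo $7$, each has two elements outside
the other, and a window misses only one residue. So the seven windows are
incomparable, and $\per(1,6)\ge7$.
\end{example}

The next observation explains why one cannot obtain~\eqref{eq:main} by a
small modification of the middle level.

\begin{proposition}\label{prop:quarter}
In the situation of Lemma~\ref{le:theory}, let $k=1$, $s=n$, $p>n$, and
$0<w<n$. Then at most $\binom nw-\binom{n-2}{w-1}$ windows have weight $w$.
In particular, at least a quarter of each middle level is omitted, and
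$\per(1,n)<\Sp(n)$ for $n\ge4$.
\end{proposition}
\begin{proof}
Identify the words of weight $w$ with the standard basis of
$\bigwedge^w\mathbb R^n$. Let $a=(1,\dots,1)$ and
$b=(1,\dots,1,1-n)\in a^\perp$. The space
$b\wedge\bigwedge^{w-1}(a^\perp)$ has dimension $\binom{n-2}{w-1}$. If the
bound fails, this space contains a nonzero vector whose support
$\mathcal Z$ consists of windows. The vector is annihilated by exterior
multiplication with $b$ and by contraction with $a$. Since $a$ and $b$ have
no zero entries, every word at distance $1$ from a member of $\mathcal Z$ is
at distance $1$ from a second member.

Let all windows in $\mathcal Z$ advance along $M$ simultaneously. Store each
in an array in which the entering bit overwrites the leaving one. At every
moment the arrays are windows rotated by the same amount, so none is
strictly below another. Since $p>n$, some array eventually changes. At the
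first step at which this happens, let $z$ change to $u$ in position $i$, and
take $z'\in\mathcal Z\setminus\{z\}$ with $d(z',u)=1$. If $u>z$, then $z'<u$
and $z'_i=1$, so $z'$ is still strictly below $u$ after the step. The case
$u<z$ is symmetric. Both are contradictions.

For a middle level, the omitted fraction is at least
$w(n-w)/(n(n-1))\ge1/4$. The last claim follows from Theorem~\ref{th:upper}
and the equality case of Sperner's theorem, because $\Sp(n)>n$ for $n\ge4$.
\end{proof}

\section{Clocks}\label{sec:clocks}

Cut a binary sequence into words of length $n$. If a word $x$ is followed by
$x^+$, then the segment of length $n$ starting after the $h$th bit of $x$ is
a rotation of
\[
  x^+_1\cdots x^+_h\,x_{h+1}\cdots x_n .
\]
We call this word the \emph{snapshot at $h$} of the step from $x$ to $x^+$.
It is what one sees when a head rewrites $x$ into $x^+$ from left to right
and has passed $h$ bits. For a map $f$ on words, $f_h(x)$ denotes the
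snapshot at $h$ of the step from $x$ to $f(x)$.

\begin{definition}
Let $S\subseteq\{0,1\}^j$ and $f\colon S\to\{0,1\}^j$. A map $\lambda$ from
$S$ to a linearly ordered set is a \emph{ranking} of $f$ if, for all
$0\le h\le j$ and all distinct $x,x'\in S$,
\[
  f_h(x)\le f_h(x')\quad\text{implies}\quad\lambda(x)<\lambda(x').
\]
A \emph{clock} $(S,\pi,\lambda)$ of \emph{width} $j$, \emph{period} $P$ and
\emph{height} $R$ consists of a permutation $\pi$ of
$S\subseteq\{0,1\}^j$, all of whose cycles have length $P$, and a ranking
$\lambda\colon S\to\{0,\dots,R\}$ of $\pi$ with $\lambda\circ\pi=\lambda$.
Its \emph{density} is $|S|/2^j$.
\end{definition}

Snapshots of a clock may be comparable. They become incomparable once we
append a word whose weight decreases with the rank, and since the rank is
invariant, the appended word need not change while the clock runs. The aim
of this section is a clock with a long period, small width and height, and
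density close to $1$. We build it from counters, which are combined into
wheels.

A \emph{counter} is a word $x\in\{0,1\}^\ell$. Its \emph{walk} is
$x[i]=\sum_{a\le i}(1-2x_a)$ for $0\le i\le\ell$. Let $\mu(x)$ be the maximum
of the walk and $\iota(x)$ the first index at which it is attained. If
$\mu(x)>0$, let $x^\uparrow$ result from changing the $0$ in position
$\iota(x)$ to $1$. Then $\mu(x^\uparrow)=\mu(x)-1$, and the walk of
$x^\uparrow$ attains its maximum for the last time at $\iota(x)-1$. The
inverse operation $x\mapsto x^\downarrow$ is defined if $\mu(x)>x[\ell]$, and
it changes the $1$ following the last maximum to $0$. We speak of
\emph{raising} and \emph{lowering} the counter. These operations partition
$\{0,1\}^\ell$ into the $\Sp(\ell)$ symmetric chains of~\cite{GK}. Let
$\tau(x)$ be minus the sum of all positions which change along the chain of
$x$. Thus $\tau$ is constant on each chain.

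\begin{lemma}\label{le:counter}
\textup{(a)} Suppose that $x<y$, $d(x,y)=1$, and $\mu(y)=\mu(x)-1$. Then
$y=x^\uparrow$ or $\tau(x)<\tau(y)$.

\textup{(b)} Let $f(x)=x^\uparrow$. If $x\ne x'$ and $f_h(x)\le f_h(x')$,
then either $|x|<|x'|$, or else $|x|=|x'|$, $\mu(x)=\mu(x')$, and
$\tau(x)<\tau(x')$.
\end{lemma}
\begin{proof}
(a) Write $\mu=\mu(x)$. The positions which change above $x$ in its chain
are the first visits of its walk to $1,\dots,\mu$. Those which change below
$x$ immediately follow the last visits to $x[\ell]+1,\dots,\mu$. All these
last visits occur at or after $\iota(x)$.

Let $x$ and $y$ differ in position $i$. Their walks agree before $i$, and
the walk of $y$ is lower by $2$ from $i$ on. As $\mu(y)=\mu-1$, we have
$\iota(x)\ge i$, and $y$ attains its maximum only before $i$. So the position
$q$ changed in lowering $y$ satisfies $q\le i$. The two walks have the same
first visits to $1,\dots,\mu-1$. For $x[\ell]<u\le\mu$, the last visit of $x$
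to $u$ is the last visit of $y$ to $u-2$. Hence
$\tau(y)-\tau(x)=\iota(x)-q\ge0$. Equality forces $i=\iota(x)$, that is,
$y=x^\uparrow$.

(b) Assume $|x|\ge|x'|$. Comparing weights and using the injectivity of $f$,
we see that the head has raised $x'$ but not $x$. Thus
$\iota(x')\le h<\iota(x)$, and $y=f(x')$ satisfies $x\le y$ and
$d(x,y)\le1$. The walk of $x$ exceeds that of $y$ by $0$ or $2$ at every
index. If $\mu(x)-\mu(y)$ is $0$ or $2$, then the two walks attain their
maxima at a common index. This gives $\iota(x)\le\iota(x')-1$, a
contradiction. So $\mu(x)=\mu(y)+1=\mu(x')$. In particular $d(x,y)=1$ and
$|x|=|x'|$. Since $y\ne x^\uparrow$, part (a) yields
$\tau(x)<\tau(y)=\tau(x')$.
\end{proof}

Part (b) provides a ranking for raising a counter. Lowering has no ranking
in general, because a word may arrive at its predecessor in the chain before
the predecessor has left. To lower counters, we take many of them and let a
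syndrome decide whose turn it is.

Let $g\ge2$, $L=2^g-1$, and $\ell=L^4$. Let $\alpha$ generate the
multiplicative group of the field with $2^g$ elements, and put
$\beta_t=\alpha^t+\alpha^{t-1}$ for $1\le t\le L$. These elements are
distinct and nonzero, and their sum is $0$. For a concatenation
$z=z_1\cdots z_L$ of $L$ counters, put
\[
  \sigma(z)=\sigma_0+\sum_{t=1}^L\mu(z_t)\beta_t .
\]
Raising or lowering $z_t$ adds $\beta_t$ to $\sigma(z)$. We call $z$ a
\emph{wheel} if $\sigma(z)\notin\{0,1\}$. By averaging, we can fix $\sigma_0$
so that all but a fraction $2/L$ of the words $z$ are wheels. For a wheel
$z$, define $t(z)\in\{1,\dots,L-1\}$ by $\sigma(z)=\alpha^{t(z)}$, and put
\[
  T(z)=(L-1)|z|+t(z),\qquad
  \Lambda(z)=\Bigl(T(z),\ \sum_{t=1}^L\tau(z_t)\Bigr).
\]
We order $\Z^2$ lexicographically. Note that $|z|<|z'|$ implies
$T(z)<T(z')$. There are two operations on wheels, each defined whenever the
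counters permit it.
\begin{itemize}
\item $U$ raises all the counters. It preserves $t(z)$ and adds $L(L-1)$ to
  $T(z)$.
\item $D$ lowers the counter number $t(z)$ and, if $t(z)=1$, also the counter
  number $L$. It replaces $t(z)$ by its cyclic predecessor in
  $\{1,\dots,L-1\}$ and, in both cases, subtracts $L$ from $T(z)$.
\end{itemize}
Both operations are injective and preserve the second entry of $\Lambda$.

\begin{lemma}\label{le:wheel}
$\Lambda$ is a ranking of $U$ and a ranking of $D$.
\end{lemma}
\begin{proof}
Let $z\ne z'$ and $U_h(z)\le U_h(z')$. Apply Lemma~\ref{le:counter}(b) to
each counter in which $z$ and $z'$ differ. If one of these is lighter in $z$,
then $|z|<|z'|$. Otherwise $T(z)=T(z')$, and the sum of the values of $\tau$
is smaller for $z$. In both cases $\Lambda(z)<\Lambda(z')$.

For $D$, fix $h$ and choose $a$ so that the head has passed all counters
before the $a$th one and has touched none after it. Write $H=D_h(z)$,
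$t=t(z)$, and $\delta=|z|-|H|$, and use primes for $z'$. Then
$\sigma(H)=\alpha^{t-\delta}$. If $a<L$, we have $\delta=1$ for $t<a$,
$\delta\in\{0,1\}$ for $t=a$, and $\delta=0$ for $t>a$. If $a=L$, we have
$\delta\in\{1,2\}$ for $t=1$ and $\delta=1$ for $t>1$. Consequently
$|\delta-\delta'|\le1$, and
\begin{align}\label{eq:delta}
  t>t'\quad\text{implies}\quad
  \delta\le\delta'\ \text{ and }\ 0<(t-\delta)-(t'-\delta')<L.
\end{align}
Suppose that $z\ne z'$, $H\le H'$, and $T(z)\ge T(z')$. Then $|z|\ge|z'|$.

If $t\ne t'$, then $\sigma(H)\ne\sigma(H')$ by~\eqref{eq:delta} and symmetry,
so $|H|<|H'|$. This forces $|z|=|z'|$ and $\delta>\delta'$. But then
$T(z)\ge T(z')$ gives $t>t'$, contrary to~\eqref{eq:delta}. Hence $t=t'$.

If $\delta\le\delta'$, then the weights force $\delta=\delta'$ and $H=H'$.
The same counters have been lowered in both words, so $z=z'$, a
contradiction. Hence $\delta=\delta'+1$, and the $a$th counter has been
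lowered in $H$ but not in $H'$. Now $\sigma(H)+\sigma(H')=\beta_a\ne0$.
Therefore $d(H,H')=1$, $|z|=|z'|$, and $T(z)=T(z')$. Changing a $0$ to $1$ in
the $b$th counter decreases its value of $\mu$ by $0$, $1$, or $2$, and adds
$0$, $\beta_b$, or $0$ to $\sigma$, respectively. So the differing bit lies
in the $a$th counter, $\mu(z'_a)=\mu(z_a^\downarrow)-1$, and all other
counters of $z$ and $z'$ agree. As $z_a\ne z'_a$, Lemma~\ref{le:counter}(a)
gives $\tau(z_a)<\tau(z'_a)$. Thus $\Lambda(z)<\Lambda(z')$.
\end{proof}

One application of $U$ and $L-1$ applications of $D$, in any order, raise and
lower each counter once, and so they restore the wheel. It remains to make
the rank invariant and to tell each wheel when to use $U$.

\begin{lemma}\label{le:clock}
For all large $g$ and $L=2^g-1$, there is a clock of period $L$, of width and
height $L^{O(1)}$, and of density $1-O(L^{-1/2})$.
\end{lemma}
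\begin{proof}
A \emph{pair} consists of two wheels $z,y$ and is stored as the word
$z_1\bar y_1z_2\bar y_2\cdots z_L\bar y_L$. Its \emph{value} is
$\Lambda(z)-\Lambda(y)$. An operation is applied to a pair by applying it to
both wheels. The value is invariant under $U$ and $D$. Since complementation
reverses the order, Lemma~\ref{le:wheel} shows that it is a ranking of each
of them.

We also need to compare different operations. Under either operation, the
weight of a snapshot differs from that of the pair by at most $2$; for $U$
this is due to the interleaving. Suppose that a snapshot of $(z,y)$ is below
or equal to a snapshot of $(z',y')$, possibly under different operations.
Then $|z|-|y|\le|z'|-|y'|+4$, and hence
\begin{align}\label{eq:mixed}
  T(z)-T(y)\le T(z')-T(y')+6L.
\end{align}

Let $N=\lceil\sqrt L\rceil$. A \emph{group} $G$ is a concatenation of $N$
pairs. Put $\theta(G)=\theta_0+\sum T(z)$, where the sum is over the first
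wheels of the pairs, and
\[
  \varphi(G)=\lfloor\theta(G)/(NL)\rfloor\bmod L .
\]
Call $G$ \emph{admissible} if $\theta(G)\bmod NL\ge6L$. By averaging, fix the
integer $\theta_0$ so that all but a fraction $6/N$ of the groups are
admissible. Applying $U$ to all pairs adds $NL(L-1)$ to $\theta$, and applying
$D$ subtracts $NL$. So both operations preserve admissibility and decrease
$\varphi$ by $1$ modulo $L$.

Define a partial map $\pi$ on concatenations $G_1G_2$ of two admissible groups
as follows. First apply $U$ to $G_1$ if $\varphi(G_2)=0$, and $D$ otherwise.
Then treat $G_2$ in the same way, using the new value of $\varphi(G_1)$. Let
$S$ be the domain of $\pi^L$. In $L$ steps, each wheel undergoes $U$ once and
$D$ in the other $L-1$ steps. Hence $\pi^L$ is the identity on $S$, and $\pi$
permutes $S$. The behavior of $\varphi$ shows that all cycles have length
exactly $L$. Moreover, $S$ contains every concatenation of two admissible
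groups in which no counter is an end of its chain. There are $4N$ wheels and
$4NL$ counters, so the density is at least
\[
  1-\frac{8N}{L}-\frac{12}{N}-\frac{8NL}{\sqrt\ell}=1-O(L^{-1/2}).
\]

For $X\in S$, let $\lambda(X)\in\Z^2$ be the sum of the values of all $2N$
pairs. It is invariant under $\pi$. To see that it is a ranking, let
$\pi_h(X)\le\pi_h(X')$. Choose an \emph{active} pair so that the head has
passed all earlier pairs and has touched no later one. Every other pair
appears in the snapshots as an actual pair with its original value, say
$(z,y)$ and $(z',y')$. Here $z\le z'$ and $y\ge y'$, so $T(z)\le T(z')$ and
$T(y)\ge T(y')$, and both are equalities only if $(z,y)=(z',y')$. Let $G$ and
$G'$ be the groups not containing the active pair, as they appear in the two
snapshots. They are admissible, and they determine the operations used on the
active pair.

If $\varphi(G)\ne\varphi(G')$, then $\theta(G)\le\theta(G')$ and the
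admissibility of $G'$ give $\theta(G')-\theta(G)>6L$. By~\eqref{eq:mixed},
the active pair cannot make up for this difference, and
$\lambda(X)<\lambda(X')$.

If $\varphi(G)=\varphi(G')$, then the same operation is used on the active
pair in both words. So every pair has at most the same value in $X$ as in
$X'$, and $\lambda(X)\le\lambda(X')$. Suppose that equality holds. Then
$G=G'$ and, as the operations are injective, $X$ and $X'$ agree on the group
containing the active pair. If that is the first group, then $X=X'$. If it is
the second, then $G$ and $G'$ were produced by the same injective operation,
and again $X=X'$.

The width is $4NL\ell$ and the entries of $\lambda$ are bounded in absolute
value by $L^{O(1)}$. Numbering the values of $\lambda$ in increasing order
completes the proof.
\end{proof}

\begin{theorem}\label{th:clock}
As $n\to\infty$, there are clocks of period at least $n^3$, of width and
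height $n^{o(1)}$, and of density $1-o(1)$.
\end{theorem}
\begin{proof}
Given clocks with pairwise coprime periods, concatenate their words, run them
simultaneously, and add their ranks. The result is a clock whose period and
density are the products of the given ones. Put $u=(\log n)^{2/3}$ and apply
this to the clocks of Lemma~\ref{le:clock} for all primes $g\in(u,2u]$. The
numbers $2^g-1$ are pairwise coprime, and there are $\Omega(u/\log u)$ of
them. So the period is $2^{\Omega(u^2/\log u)}$, which exceeds $n^3$ for
large $n$. The width and height are $2^{O(u)}$, and the density is
$1-O(u2^{-u/2})$.
\end{proof}

\section{Payloads}\label{sec:payloads}

Let $n=ks$. Each word of our sequence will consist of $j$ control bits
followed by a \emph{payload} of $n'=n-j$ bits. Windows which start at
different offsets within a word must be incomparable, so the payload has to
reveal the offset. There are $s$ offsets, and we can afford to lose only a
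factor $(1+o(1))s$ in the number of payloads for this purpose.

Let $\rot$ denote the cyclic left rotation of $\{0,1\}^n$ by $k$ positions.
For $v\in\{0,1\}^{n'}$, put $\hat v=0^jv$. A \emph{swap} exchanges a $0$ and
a $1$ in arbitrary positions of a word. We write $V_w$ for the set of words
of weight $w$ in $V$.

\begin{lemma}\label{le:payload}
Let $n=ks$ be large, $\Delta=n^{1/5}$, $j\le\Delta$, and
$m=\lfloor n'/2\rfloor$. Let $\nu$ be a probability distribution on the set
$I$ of integers in $[m-\Delta,m]$. There is $V\subseteq\{0,1\}^{n'}$ such that
\begin{enumerate}
\item[(i)] $d(\hat v,\rot^a\hat v')\ge\Delta$ for all $v,v'\in V$ and $0<a<s$;
\item[(ii)] for each $w\in I$, the graph of swaps on $V_w$ is connected;
\item[(iii)] $V$ contains all words within distance $\Delta$ of some word
  $v^*$ of weight $m$;
\item[(iv)] $\sum_{w\in I}\nu(w)|V_w|\ge(1-o(1))\Sp(n')/s$, where $o(1)$
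  depends only on $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c\in\{0,1\}^n$, put
\[
  V(c)=\{v\mid d(\hat v,\rot^ac)\ge d(\hat v,c)+\Delta
  \text{ for all }0<a<s\}.
\]
If $v,v'\in V(c)$ and $u=d(\hat v,\rot^a\hat v')$, then the triangle
inequality gives $d(\hat v,c)+\Delta\le u+d(\hat v',c)$, and the same with
$v$ and $v'$ interchanged. Adding the two inequalities proves (i) for
every $c$.

Call $x\in\{0,1\}^n$ \emph{spread} if $d(x,\rot^ax)\ge n/3$ for all $0<a<s$.
For a uniformly random $x$, each of these distances has mean $n/2$ and changes
by at most $2$ with each bit. So with probability $1-e^{-\Omega(n)}$ all of
them exceed $2n/5$. In that case $x$ is spread, and it remains so when its
first $j$ bits are set to $0$. In particular, for every $w\in I$ there are
$(1-o(1))\Sp(n')$ words $v$ of weight $w$ with $\hat v$ spread. Call $c$
\emph{good} if it is spread and its weight is within $n^{2/3}$ of $n/2$. A
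uniformly random $c$ is good with probability $1-o(1/n)$.

Let $c$ be good and let $c'$ consist of its last $n'$ bits. By the triangle
inequality, $V(c)$ contains every $v$ with $d(\hat v,c)\le n/7$. This gives
(iii), with $v^*$ any word of weight $m$ comparable with $c'$. It also shows
that, for $w\in I$, all words of weight $w$ comparable with $c'$ lie in
$V(c)$. These words are connected to each other by swaps. Changing a bit of
$v\in V(c)$ so that it agrees with $c'$ keeps $v$ in $V(c)$, and if $v$ is
incomparable with $c'$, then some swap consists of two such changes.
Repeating such swaps proves (ii).

For (iv), fix $v$ such that $x=\hat v$ is spread, and let $c$ be uniformly
random. By symmetry, with probability at least $1/s$, all the differences
\[
  d(x,\rot^ac)-d(x,c)=d(\rot^{-a}x,c)-d(x,c)\qquad(0<a<s)
\]
are nonnegative. Obtain $\tilde c$ from $c$ by overwriting each bit,
independently with probability $\eta=n^{-3/4}$, with the corresponding bit of
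$x$. The $a$th difference increases by $2$ for each changed position in which
$x$ and $\rot^{-a}x$ differ, and other changes do not affect it. The number
of such positions is binomial with mean at least $n^{1/4}/6$. With
probability $1-o(1/n)$, it exceeds $\Delta$ for every $a$. Also
$n-2d(x,\tilde c)$ has mean $n^{1/4}$, so it is at most $n^{2/3}$ with
probability $1-o(1/n)$. Therefore
\[
  \Pr\bigl[v\in V(\tilde c)\text{ and }n-2d(x,\tilde c)\le n^{2/3}\bigr]
  \ge 1/s-o(1/n).
\]
The probability that $\tilde c$ equals a given word at distance $u$ from $x$
is
\[
  2^{-n}(1+\eta)^{n-u}(1-\eta)^u\le2^{-n}e^{\eta(n-2u)},
\]
which is at most $(1+o(1))2^{-n}$ when $n-2u\le n^{2/3}$. Since $s\le n$, we
conclude that with probability at least $(1-o(1))/s$, a uniformly random $c$
is good and satisfies $v\in V(c)$. By linearity of expectation, (iv) holds
for $V=V(c)$ with some good $c$.
\end{proof}

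\section{Theories with Long Periods}\label{sec:main}

A clock with a fixed payload runs through a short cycle. We now join these
cycles into one. A step which changes the payload is protected by a flag, and
the clock schedules the moments at which a flag may be written.

Fix an integer $r\ge5$ and let $n=ks\to\infty$. All estimates below are
uniform in $k$ and $s$. Take a clock $(S,\pi,\lambda)$ of period $P\ge n^3$
from Theorem~\ref{th:clock}. Number the elements of each cycle of $\pi$
consecutively modulo $P$, and call the number of $X$ its \emph{phase}.

\paragraph{Items and flags.}
A \emph{register} is a word of length $2r+3$. The three \emph{flags} are
\[
  F_0=1^r0^r100,\qquad F_1=1^r0^r010,\qquad F_*=1^r0^r001.
\]
A register is \emph{ordinary} if it has a $0$ among its first $r$ bits and a
$1$ among the next $r$. Each flag is incomparable with the other flags and
with all ordinary registers. An \emph{item} is a couple $(z,b)$, where
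$z\in\{0,1\}^r$ is a counter which can be raised twice and $b$ is an ordinary
register. List the items as $(z_1,b_1),\dots,(z_K,b_K)$ so that
$(|z_i|,|b_i|)$ is lexicographically nondecreasing. Let $j=n^{o(1)}$ be
$3r+3$ plus the width of the clock. Then
\begin{align}\label{eq:density}
  |S|K\ge(1-o(1))(1-2/\sqrt r)(1-2^{1-r})\,2^j.
\end{align}

\paragraph{The schedule.}
A \emph{lift} is a nondecreasing vector $e\in\{0,1,2\}^K$ with at most one
entry equal to $1$. It prescribes that $z_i$ be raised $e_i$ times. The
$2K+1$ lifts form a path in which neighbors differ by $1$ in a single entry.
Walk along this path and back, with pauses, in exactly $P$ steps. This
assigns a lift to every phase. As $K$ is constant, we can arrange that for
every $i$ there are $n^2+2$ consecutive phases with $e_i=1$. Among the inner
$n^2$ of them, choose distinct phases called the \emph{ports} of $i$: a port
$(q,q')$ for all $1\le q<q'\le n'$, and one more port $*$. Thus $e_i=1$ at
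each port of $i$ and at both adjacent phases.

\paragraph{States.}
For $X\in S$ and $1\le i\le K$, put $\rho(X,i)=K\lambda(X)+i$. This number is
at most $n^{o(1)}$. Take $V$ from Lemma~\ref{le:payload}, where $\nu$ is the
distribution of $m-3\rho(X,i)$ for a uniformly random $(X,i)$. The set of
\emph{states} is
\[
  Q=\{(X,i,v)\mid X\in S,\ 1\le i\le K,\ v\in V_{m-3\rho(X,i)}\}.
\]
Since $\lambda$ is invariant, $(X,i,v)\mapsto(\pi X,i,v)$ permutes $Q$. A
\emph{class} consists of all states with a given $i$ and with $X$ on a given
cycle of $\pi$. The payloads of a class form one set $V_w$, and the class
splits into cycles of length $P$, one for each payload.

There are at most $2^j$ classes, so we can give them distinct \emph{names} in
$\{0,1\}^{2j}$, all of weight $j$. For each class $\gamma$, overwrite the
first $4j$ bits of $v^*$ with two copies of its name, and then change at most
$n^{o(1)}$ further bits to get the payload weight of $\gamma$. By
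Lemma~\ref{le:payload}(iii), the resulting word $v_\gamma$ is a payload
of~$\gamma$.

\paragraph{Joining the cycles.}
Define a permutation $\kappa$ of $Q$, and at the same time the register of
each state, as follows.
\begin{itemize}
\item In each class, choose a spanning tree of the graph of swaps on its
  payloads, using Lemma~\ref{le:payload}(ii). Let $\{v,v'\}$ be an edge of
  the tree, with $v$ and $v'$ differing in positions $q<q'$. Then $\kappa$
  exchanges the states $(X,i,v)$ and $(X,i,v')$ of the class for which the
  phase of $X$ is the port $(q,q')$ of $i$. Each of the two states has the
  register $F_0$ or $F_1$, according to the $q$th bit of its payload.
\item In each class $\gamma$, take the state with payload $v_\gamma$ at the
  port $*$. The permutation $\kappa$ moves these states in a single cycle.
  They have the register $F_*$.
\item Every other state $(X,i,v)$ is fixed by $\kappa$ and has the register
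  $b_i$.
\end{itemize}
No state occurs twice here, because a payload and a port determine the swap.
Put $\Pi(X,i,v)=\kappa(\pi X,i,v)$. A transposition of elements of two
different cycles merges them. Hence the spanning trees merge each class into
one cycle, and the cycle through the states with $F_*$ merges the classes.
So $\Pi$ is a cyclic permutation of $Q$.

The \emph{word} of a state $\omega=(X,i,v)$ is the concatenation
$b\,X\,z\,v\in\{0,1\}^n$. Here $b$ is the register of $\omega$, and $z$ is
$z_i$ raised $e_i$ times, where $e$ is the lift at the phase of $X$. Let
$H_h(\omega)$ be the snapshot at $h$ of the step from the word of $\omega$ to
the word of $\Pi\omega$.

\begin{lemma}\label{le:snap}
For every $0\le h\le n$, if $H_h(\omega)\le H_h(\omega')$, then
$\omega=\omega'$.
\end{lemma}
\begin{proof}
Let $\omega=(X,i,v)$ and $\omega'=(X',i',v')$. Call a step a \emph{jump} if
it ends in a state with the register $F_*$.

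Suppose first that the head has passed the register and that one of the two
steps is a jump. As $F_*$ is incomparable with all other registers of states,
both steps are jumps. Either the head has passed the first copy of the name
in the payload, or it has not touched the second copy. Names are pairwise
incomparable, so the two jumps end in the same class or start in the same
class. Thus $\omega=\omega'$.

In the remaining case, neither step is a jump or the head has not left the
register. The clock parts of the snapshots are then $\pi_{h'}(X)$ and
$\pi_{h'}(X')$ for a common $h'$, and the weights of the payload parts are
within $1$ of $|v|$ and $|v'|$. So $|v|\le|v'|+2$, which gives
$\rho(X,i)\ge\rho(X',i')$. If $X\ne X'$, then $\lambda(X)<\lambda(X')$ and
hence $\rho(X,i)<\rho(X',i')$. Therefore $X=X'$ and $i\ge i'$.

Between the phases of $X$ and $\pi X$, the schedule changes at most one bit
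of one item. So the counter parts of both snapshots are given by a common
lift $e$, which is the lift of one of these two phases. Suppose that $i>i'$.
Then $|z_i|\ge|z_{i'}|$ and $e_i\ge e_{i'}$. The inequality between the
counter parts forces $e_i=e_{i'}$ and $z_i=z_{i'}$. A lift has at most one
entry $1$, so $e_i=e_{i'}\ne1$. Hence neither of the two phases is a port of
$i$ or of $i'$, and the register parts are $b_i$ and $b_{i'}$. Now
$b_i\le b_{i'}$, while the ordering of the items gives $|b_i|\ge|b_{i'}|$.
So the two items coincide, a contradiction.

We have shown that $i=i'$, and thus $|v|=|v'|$. If the head has not left the
register, then $v\le v'$, and so $v=v'$. Otherwise the new registers are
comparable members of the antichain $\{b_i,F_0,F_1\}$, so they are equal.
Then either both steps keep their payloads, or both swap the same two
positions in the same direction. Again $v\le v'$, and so $v=v'$.
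\end{proof}

\begin{theorem}[longest period]\label{th:main}
For every $\varepsilon>0$ there is $n_0$ such that, for all $k,s\ge1$ with
$ks\ge n_0$,
\[
  (1-\varepsilon)\Sp(ks)\le\per(k,s)\le\Sp(ks).
\]
The lower bound is reached by a finite predictive theory.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, concatenate
the words of the states in the order given by $\Pi$, and repeat the result in
both directions. Reading each block of $k$ bits as one time point, we get
$M\subseteq\TY$ with $M=M+p$ for $p=s|Q|$. The $p$ windows of $M$ are
\[
  \rot^aH_{ka}(\omega)\qquad(0\le a<s,\ \omega\in Q).
\]
By Lemma~\ref{le:snap}, those with the same $a$ are pairwise incomparable.

Every snapshot has weight within $n^{o(1)}$ of $m$ and lies within distance
$n^{o(1)}$ of $\hat v$ for some $v\in V$. This includes jumps, because all the
words $v_\gamma$ are within distance $n^{o(1)}$ of $v^*$. The distance of two
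comparable words equals the difference of their weights. So comparable
windows with $a\ne a'$ would yield $v,v'\in V$ with
$d(\rot^a\hat v,\rot^{a'}\hat v')\le n^{o(1)}$, contrary to
Lemma~\ref{le:payload}(i).

Thus Lemma~\ref{le:theory} provides a finite predictive theory and a closure
of period $p$. By Lemma~\ref{le:payload}(iv), inequality~\eqref{eq:density},
and $2^j\Sp(n-j)\sim\Sp(n)$,
\[
  p\ge(1-o(1))|S|K\Sp(n')\ge(1-o(1))(1-2/\sqrt r)(1-2^{1-r})\Sp(n).
\]
It suffices to choose first $r$ and then $n_0$ large enough.
\end{proof}

The construction also answers the corresponding questions for two kinds of
Boolean dynamical systems.

\begin{corollary}\label{cor:fsr}
The maximum length of a cycle is $(1-o(1))\Sp(n)$ in each of the following
classes of maps of $\{0,1\}^n$:
\begin{enumerate}
\item[(i)] shift registers $x\mapsto(x_2,\dots,x_n,f(x))$ with monotone $f$;
\item[(ii)] maps which update the bits $1,\dots,n$ one after another, each by
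  a monotone function of all current bits.
\end{enumerate}
\end{corollary}
\begin{proof}
The maps are monotone, so their cycles are antichains. Every Boolean function
on an antichain extends to a monotone function on the cube. For (i), apply
this to the function which assigns the next bit to each window in the proof
of Theorem~\ref{th:main} with $k=1$. For (ii), take $k=n$ and $s=1$, and apply
it to the function which sends $H_{h-1}(\omega)$ to the $h$th bit of
$H_h(\omega)$. By Lemma~\ref{le:snap}, this function is well defined and its
domain is an antichain.
\end{proof}

Finally, we return to entailment. When both the theory and the query are
predictive, \cite[Section 6]{TV} reduces entailment to ordinary entailment
from shifted copies of the formulas. For a query of span at most $s$, the
reduction uses at most $s+1$ copies of each formula. A single formula which
is not predictive can raise this number to almost $\Sp(ks)$.

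\begin{corollary}
As $ks\to\infty$, there are theories with $k+1$ attributes, span at most $s$,
and just one non-predictive formula, which entail a predictive query of span
at most $s$ with the following property. Every set of shifted copies of the
formulas which entails the query as an ordinary attribute implication
contains at least $(1-o(1))\Sp(ks)$ copies of the non-predictive formula.
\end{corollary}
\begin{proof}
Take $M$ and $p$ from the proof of Theorem~\ref{th:main}, and shift $M$ so
that it has an element at time $-1$. With a new attribute $x$, add
$W_{p-1}\Rightarrow\{x^s\}$ and $\{x^1\}\Rightarrow\{x^0\}$ to $\Sigma_M$.
The resulting theory entails $W_0\Rightarrow\{x^s\}$. Put
$C=[W_0]_{\Sigma_M}$. If $W_{p-1}+i\subseteq C$, then $i\ge0$ and
$i\equiv-1\pmod p$, so $i\ge p-1$. Hence, for $s\le u<s+p-1$, the set
$C\cup\{x^i\mid i>u\}$ satisfies all shifted copies except
$\{x^{u+1}\}\Rightarrow\{x^u\}$. It contains $W_0$ but not $x^s$. So each of
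these $p-1$ copies is needed.
\end{proof}

\section{Conclusion}\label{sec:concl}

The longest period of a closure under a theory with $k$ attributes and span
at most $s$ is asymptotic to Sperner's bound for $ks$ bits. A method which
lists a whole period of the closure therefore needs about
$2^{ks}\sqrt{2/(\pi ks)}$ time points in the worst case, even for predictive
theories over one attribute. We leave two questions open. The first is the
order of the relative deficit $1-\per(1,n)/\Sp(n)$, which we have shown to be
positive for $n\ge4$ and to tend to zero. The second concerns the size of the
theory. Our theories have exponentially many formulas, and we do not know
whether polynomially many suffice to reach the same asymptotics.

\end{document}
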